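# Sign After Averaging: A Worst-Case Separation from Linear Global Steps under ℓ∞ Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed sign momentum (Yu et al., 2024) applies a sign after averaging the workers' local updates. We ask whether a better base optimizer could give the same benefit to a method whose global step is linear, such as SlowMo or DiLoCo. We consider $n$ identical workers, an objective that is $L$-smooth in $\ell_\infty$ with initial gap $\Delta$, and bounded unbiased gradient estimates. The coordinatewise noise levels sum to $\sigma$, and their profile may change from region to region.

On this class, sign momentum with $\tau$ local steps reaches $\ell_1$ gradient norm $\epsilon$ in $O(L\Delta\sigma^2/(n\epsilon^4))$ steps per worker whenever $n\tau\le\sigma^2/\epsilon^2$. We prove that linear global steps need $\tilde\Omega(L\Delta\sigma^2/\epsilon^4)$ steps per worker, even if each base optimizer is an arbitrary function of all the gradients its worker has seen. This holds in polynomially large dimension, once $L\Delta/\epsilon^2$ and $\sigma/\epsilon$ exceed polylogarithmic thresholds. One worker attains the bound alone, so additional workers give these methods no worst-case speedup beyond logarithms. For a fixed noise profile, we prove a $\tilde\Omega(\sigma^2/\epsilon^2)$ bound for such methods with polynomially bounded iterates.

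## 1 Introduction

We study $n$ workers that cooperate to solve

$$\min_{x\in\mathbb R^d} f(x). \tag{1}$$

At each step, a worker chooses a point $x$ and receives an estimate $G(x,\xi)$ of $\nabla f(x)$, computed from a fresh independent sample $\xi$. All workers use the same oracle and the same sample distribution.

Local step methods let each worker run a base optimizer for $\tau$ steps, average the resulting displacements, and pass the average to a global optimizer. In SlowMo (Wang et al., 2019) and DiLoCo (Douillard et al., 2023), the global optimizer is linear. Any coordinatewise adaptivity, such as that of AdamW, therefore acts before averaging.

Yu et al. (2024) place a sign after averaging. They report better GPT-2 pre-training losses than SlowMo with the same base optimizer, but their theory does not separate the two designs. Their guarantee for the true sign has explicit dimension factors. Their guarantee for generic base optimizers concerns a randomized sign, which is linear in expectation.

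Known separations between sign descent and SGD do not settle the comparison, because SlowMo can run sign descent, or something far more elaborate, on every worker. This leads to the following question.

> *Can a sufficiently good base optimizer replace the global sign step?*

### 1.1 Contributions

We give a negative answer in the worst case, in the $\ell_\infty$ geometry associated with sign methods. The problem class is defined by Assumptions 1–3 below. The notation $\tilde\Omega$ hides logarithms of $n$ and of the problem parameters.

(a) We show that distributed sign momentum with local SGD reaches $\mathbb E\|\nabla f\|_1\le\epsilon$ on this class after
$$O\Big(\frac{L\Delta}{\epsilon^2}\Big(\tau+\frac{\sigma^2}{n\epsilon^2}\Big)\Big)$$
steps per worker, in every dimension (Theorem 1). This adapts a standard argument.

(b) Our main result concerns *additive* methods, whose iterates are sums of vectors computed separately from each worker's gradients. They include SlowMo and DiLoCo with any gradient-driven base optimizer that keeps its state private. In polynomially large dimension, and above polylogarithmic thresholds on $L\Delta/\epsilon^2$ and $\sigma/\epsilon$, every additive method needs
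$$\tilde\Omega\big(L\Delta\sigma^2/\epsilon^4\big)$$
steps per worker (Theorem 2). This is tight up to logarithms. It holds for convex objectives and with communication at every step, and it places no bound on learning rates, memory or messages.

(c) The same lower bound applies to both randomized signs analyzed by Yu et al., for these base optimizers (Corollary 1). Those operators cannot reproduce the speedup of the true sign.

(d) Under the usual fixed coordinatewise noise bounds, and even with additive noise, we prove a $\tilde\Omega(\sigma^2/\epsilon^2)$ bound for additive methods with polynomially bounded iterates (Theorem 3). This is tight up to logarithms when $L\Delta/\epsilon^2$ is a large constant.

### 1.2 Related work

*Sign methods and linear methods.* Coordinatewise noise bounds for sign descent go back to Bernstein et al. (2018), and Balles et al. (2020) identified the role of $\ell_\infty$ smoothness. Levy and Duchi (2019) study the geometries in which linear updates are suboptimal. The closest separations are those of Jiang et al. (2025) and Tao et al. (2026a), between SGD and AdaGrad or signSGD, and of Tao et al. (2026b), between Muon and SGD with momentum. Their lower bounds concern specified algorithms that are linear in the stochastic gradients. Ours allows arbitrary nonlinear processing on each worker.

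*Local steps and global optimizers.* Woodworth et al. (2021) determine the minimax rate of Euclidean convex optimization with intermittent communication. Khaled et al. (2025) analyze linear global optimizers over local SGD, and Cheng and Glasgow (2024) give upper bounds for a local version of Adam. Takezawa et al. (2025) show that averaging local Muon steps can fail on heterogeneous data. Belilovsky et al. (2026) study how particular base optimizers affect the scaling of DiLoCo, including the mismatch caused by transforming gradients before averaging. On our class, no base optimizer of the kind above removes this mismatch, even with identical workers.

*Lower bound techniques.* We borrow four ideas:

- moment matching by polynomial duality (Lepski et al., 1999; Wu and Yang, 2016);
- smoothed maxima of linear forms that are revealed one at a time (Nemirovski, 1994; Guzmán and Nemirovski, 2015);
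- a norm-dependent term that neutralizes distant queries (Bubeck et al., 2019; Carmon et al., 2020);
- oracles that hide part of the gradient in a rare event (Arjevani et al., 2023).

The ingredients we believe to be new are the hierarchy of decoy coordinates in Lemma 1 and the treatment of cancellation between workers in Lemma 2.

## 2 Distributed sign momentum and additive methods

All methods start at $x_{0,0}=0$. In round $t$, worker $i$ sets $x^{(i)}_{t,0}=x_{t,0}$ and takes $\tau$ steps along directions supplied by its base optimizer. The workers then form a pseudo-gradient:

$$x^{(i)}_{t,k+1}=x^{(i)}_{t,k}-\gamma_t d^{(i)}_{t,k},\qquad \hat g_t=\frac1{n\gamma_t}\sum_{i=1}^n\big(x_{t,0}-x^{(i)}_{t,\tau}\big). \tag{2}$$

Starting from $m_0=0$, distributed sign momentum performs the global step

$$
\begin{aligned}
x_{t+1,0}&=x_{t,0}-\eta\gamma_t\big(\operatorname{sign}(\beta_1m_t+(1-\beta_1)\hat g_t)+\lambda x_{t,0}\big),\\
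m_{t+1}&=\beta_2m_t+(1-\beta_2)\hat g_t.
\end{aligned} \tag{3}
$$

SlowMo instead performs

$$m_{t+1}=\beta m_t+\hat g_t,\qquad x_{t+1,0}=x_{t,0}-\eta\gamma_tm_{t+1}. \tag{4}$$

A run of $T$ rounds uses $N=\tau T$ steps per worker.

*Base optimizers.* Let $H_s^{(i)}$ list the stochastic gradients received by worker $i$ in steps $1,\dots,s$. Let $\zeta$ be a shared random seed, independent of the samples, which may also contain private coins. We call a base optimizer *gradient-driven* if its direction at step $s$ is

$$\mathcal D_{i,s}(H_s^{(i)},\zeta)+\lambda_{i,s}\,x, \tag{5}$$

where $x$ is the current local model, $\lambda_{i,s}$ is a weight decay coefficient, and $\mathcal D_{i,s}$ is any measurable map. SGD, AdamW, Lion, Muon and Shampoo have this form when their states are kept locally or reset between rounds.

*Additive methods.* The lower bound uses only one structural property of (2), (4) and (5). To include adaptive scalar step sizes, we also allow a coordinator that sees the seed and every worker's gradients. It broadcasts a predetermined number of bits after each step, at most $B$ in total. Write $b_s$ for the bits broadcast up to time $s$.

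**Definition 1.** A point is *additive at time $s$* if it equals
$$\sum_{i=1}^n\phi_i(H_s^{(i)},b_s,\zeta)$$
for measurable maps $\phi_i$ that the method prescribes for that point. A method is *additive* if:

- each query in step $s$ is additive at time $s-1$;
- at each time $s=0,\dots,N$ it designates at most two further points, both additive at time $s$;
- its output is a query or a designated point.

The queries and designated points are called *iterates*.

The two designated points can be the average local model and the global model. Appendix A checks that SlowMo and DiLoCo with gradient-driven base optimizers are additive. For $n=1$, every randomized first-order method is additive.

## 3 Convergence analysis

We work under the following assumptions.

**Assumption 1.** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$. Moreover, $f(0)-\inf f\le\Delta$.

**Assumption 2.** The oracle is unbiased. For every $x$, there are numbers $\sigma_j(x)\ge0$ with $\sum_j\sigma_j(x)\le\sigma$ such that
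$$\operatorname{Var}\big(G_j(y,\xi)\big)\le\sigma_j(x)^2\qquad\text{whenever }\|y-x\|_\infty\le r.$$

**Assumption 3.** For all $x$ and $\xi$, we have $\|G(x,\xi)\|_2\le R$.

With $r=\infty$, Assumption 2 is the noise condition of Bernstein et al. (2018). A finite $r$ lets the set of noisy coordinates change as the model moves. These assumptions imply the Euclidean smoothness, variance and boundedness conditions that Yu et al. use for local SGD, with the same constants.

Except in Theorem 3, we do not require $G(\cdot,\xi)$ to be the gradient of a sample loss. Methods may know $L,\Delta,\sigma,r,R,d$ and $\epsilon$, but they are not given the individual $\sigma_j(x)$. All proofs are in Appendix B.

### 3.1 Sign operator

**Theorem 1.** *Let Assumptions 1–3 hold. Run (2)–(3) with local SGD, $\gamma_t=\gamma$, $\lambda=0$ and $\beta_1=\beta_2=1-1/w$ for an integer $w\ge1$. If $w\eta\gamma+\gamma\tau R\le r$, then*

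$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_{t,0})\|_1\le\frac{\Delta}{\eta\gamma T}+2L\eta\gamma w+\frac{2w\sqrt{2L\Delta}}T+2L\gamma\tau R+\frac{4\sigma}{\sqrt{wn\tau}}. \tag{6}$$

*In particular, suppose $\sigma>0$, $\epsilon^2\le L\Delta$ and $r\ge\epsilon/L$. Take*

$$w=\Big\lceil\frac{400\sigma^2}{n\tau\epsilon^2}\Big\rceil,\qquad\gamma=\frac{\epsilon}{10L\tau R},\qquad\eta=\frac{\tau R}{w},\qquad T=\Big\lceil\frac{50wL\Delta}{\epsilon^2}\Big\rceil.$$

*Then (6) is at most $\epsilon$, and $N=O\big(\frac{L\Delta}{\epsilon^2}(\tau+\frac{\sigma^2}{n\epsilon^2})\big)$.*

*Remark 1.* The local learning rate is small, so the local steps act essentially as a minibatch. The proof of Theorem 3 in Yu et al. bounds the distance traveled in $k$ local steps by $\eta kR$, whereas (2) gives $\gamma kR$. This is why the drift term in (6) is controlled through $\gamma$.

### 3.2 Linear global steps

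Below, $c$ and $C$ are positive universal constants.

**Theorem 2.** *Let $Q\ge\max\{C,\ nL\Delta\sigma^2/\epsilon^4\}$ be an integer, and suppose*
$$L\Delta\ge C\epsilon^2\log Q,\qquad\sigma^2\ge C\epsilon^2\log^4Q.$$
*There is a dimension $d\in[Q^{180},Q^{181}]$ with the following property. For every additive method with $n$ workers, $B\le d^{2/3}$ and*

$$N\le c\,\frac{L\Delta\sigma^2}{\epsilon^4\log^5Q}, \tag{7}$$

*there are a convex $f$ and an oracle satisfying Assumptions 1–3, with $r=\epsilon/L$ and $R=8\epsilon Q^8$, such that with probability at least $0.9$ every iterate $x$ has $\|\nabla f(x)\|_1\ge2\epsilon$.*

*Remark 2.* An additive method may ignore all but one worker, which can run the method of Theorem 1 with $n=\tau=1$. So (7) is tight up to logarithms.

Also, an unrestricted method with $n$ workers and $N$ steps is a one-worker additive method with $nN$ steps. Theorem 2 therefore bounds unrestricted methods as well. In the regime of that theorem, and for $n\tau\le\sigma^2/\epsilon^2$, we obtain the following complexities, in the worst case over dimensions.

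| Methods | Steps per worker |
|---|---|
| Best additive method | $\tilde\Theta(L\Delta\sigma^2/\epsilon^4)$ |
| Distributed sign momentum | $\tilde\Theta(L\Delta\sigma^2/(n\epsilon^4))$ |
| Best unrestricted method | $\tilde\Theta(L\Delta\sigma^2/(n\epsilon^4))$ |

For general $\tau$, the ratio between (7) and the bound of Theorem 1 is $\min\{n,\sigma^2/(\tau\epsilon^2)\}$ up to logarithms.

Theorem 2 uses a varying noise profile and a general oracle. The next result removes both features. In exchange, it restricts the size of the iterates and omits the factor $L\Delta/\epsilon^2$.

**Theorem 3.** *Let $Q\ge\max\{C,\ n\sigma^2/\epsilon^2\}$ be an integer and $d=Q^{180}$. Suppose $L\Delta\ge C\epsilon^2$ and $\sigma^2\ge C\epsilon^2\log^4Q$. Consider an additive method with $n$ workers and $B\le d^{2/3}$, whose iterates always satisfy $\|x\|_2/\sqrt d\le Q^4\epsilon/L$. If*

$$N\le c\,\frac{\sigma^2}{\epsilon^2\log^4Q},$$

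*then the conclusion of Theorem 2 holds with $r=\infty$. The oracle is the gradient of a convex sample loss $f(x)+\langle\xi,x\rangle$, and $f$ has a minimizer of $\ell_\infty$ norm $O(\epsilon/L)$.*

*Remark 3.* The restriction lets the typical coordinate of an iterate exceed that of a minimizer by a factor of order $Q^4$. Enlarging $Q$ affects the bound only through $\log Q$. For $L\Delta=C\epsilon^2$, Theorem 1 needs only $O(\tau+\sigma^2/(n\epsilon^2))$ steps on the same instances.

### 3.3 Randomized sign operator

Suppose the base directions have Euclidean norm at most $R'$. Dividing the argument of the sign in (3) by $\tau R'$ gives a vector $y$ with $\|y\|_2\le1$. Yu et al. analyze two replacements for the sign, following Safaryan and Richtárik (2021).

- The binary operator returns $\pm1$ in coordinate $j$ with probabilities $(1\pm y_j)/2$. We use this formula also when $y_j=0$.
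- The ternary operator returns $\operatorname{sign}(y_j)$ with probability $|y_j|$, and $0$ otherwise.

**Corollary 1.** *Use either operator in (3), with any hyperparameters and any gradient-driven base optimizer whose directions are bounded by $R'$. Under the parameter conditions of Theorem 2, including (7), its conclusion holds for this method with probability at least $0.8$.*

## 4 Hard instance

From now on, $Q$ is larger than a universal constant, and $n,J,K$ are positive integers with $nJK\le Q$. Set
$$\kappa=\lceil20\log Q\rceil,\qquad D=Q^{180}.$$

*One coordinate.* Each coordinate receives a hidden random type $\omega$. The type determines a target value $g(\omega)$ and the law of a sample $Z$. The mean of $Z$ is close to $g$ on average. Nevertheless, after $K$ samples, the posterior mean of $g$ is almost zero.

**Lemma 1.** *There are a finite set $\Omega$, a distribution $\pi$ on it, a function $g:\Omega\to\mathbb R$, and finitely supported conditional laws for $Z$ given $\omega$, with the following properties. Write $h(\omega)=\mathbb E[Z\mid\omega]$, and let $Y$ consist of $K$ conditionally independent copies of $Z$.*

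1. *$|g|,|h|,|g-h|\le Q^5$ and $|Z|\le Q^7$. Also $1\le\mathbb E|g|\le2$ and $\mathbb E|g-h|\le2/Q$.*
2. *$\mathbb E[Z^2\mid\omega]\le81\kappa^4K\,g(\omega)^2$.*
3. *$\mathbb E\big[(\mathbb E[g\mid Y])^2\big]\le2Q^{-15}$.*
4. *$\mathbb P(Y=0\mid\omega)\ge3/4$ and $\pi(\omega)\ge e^{-3\kappa^2}$ for every $\omega$.*

The idea is as follows. Most of the $\ell_1$ mass lies on coordinates that occasionally emit a spike of the correct sign. A small set of decoys emits the same spikes at other rates, which are too low for one worker to measure. The rates are arranged so that any response that helps on the first set does equal harm on the decoys. The decoys' own gradients are carried by larger spikes, and these have decoys in turn. The mass decreases geometrically from level to level. A sign taken after averaging moves no coordinate farther than any other, so the decoys can cost it only their small mass.

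*Sums over workers.* Draw $\omega_1,\dots,\omega_D$ independently from $\pi$, and put $\mathbf g=(g(\omega_j))_{j\le D}$. A *table* consists of $K$ samples for each coordinate, all independent given the types. Give the workers conditionally independent tables $Y^{(1)},\dots,Y^{(n)}$.

**Lemma 2.** *For any maps $\phi_i$ from tables to $\mathbb R^D$, the sum $X=\sum_i\phi_i(Y^{(i)})$ satisfies*
$$\mathbb P\big(|\langle\mathbf g,X\rangle|>Q^{-4}\sqrt D\,\|X\|_2\big)\le\exp(-Q^{128}).$$

For one worker this follows from Lemma 1(3) and concentration. For several workers, the summands may be much longer than their sum. We show that, up to an error of $2Q\|X\|_2$, each summand lies in a fixed codebook that is small enough for a union bound.

*The objective.* Split $\mathbb R^d$, with $d=JD$, into $J$ blocks with independent types. Let $u_l$ and $v_l$ be supported on block $l$, with entries $g(\omega_j)/D$ and $h(\omega_j)/D$, respectively. Put $u_{J+1}=0$ and $b=16Q^{-8}/D$. Define

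$$
\begin{gathered}
\psi(x)=\sqrt{\kappa^2+b\|x\|_2^2},\qquad z_l(x)=(J+1-l)\psi(x)-\langle u_l,x\rangle,\\
f(x)=\log\sum_{l=1}^{J+1}e^{z_l(x)}.
\end{gathered} \tag{8}
$$

Block $l+1$ has negligible weight until some iterate becomes correlated with $u_l$ or a later block. Lemma 2 will show that each block takes an additive method $K$ steps, so the whole chain takes $JK$ steps.

## 5 Conclusion and Discussions

On the class studied here, the guarantee for distributed sign momentum improves to a dimension-free rate with linear speedup. This rate is optimal up to logarithms for $n\tau\le\sigma^2/\epsilon^2$, in the parameter regime of Theorem 2. With a linear global step, no gradient-driven base optimizer improves on a single worker by more than logarithmic factors in the worst case.

The lower bounds do not cover workers that apply nonlinear maps to aggregated vectors, for example by synchronizing Adam's moments. Some exclusion of this kind is necessary, since a worker allowed to process the global displacement arbitrarily could simulate (3).

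The instances have strongly skewed noise, and we have not optimized the exponent in their dimension. We do not claim that they model Transformer training. It remains open whether the full bound (7) holds with a fixed noise profile, and how large the separation is under symmetric noise.

## Appendix A. Optimizer descriptions

Definition 1 has three immediate consequences:

- A function of one worker's history, the bits and the seed is additive.
- A point that is additive at time $s$ is additive at every later time.
- A linear combination of additive points is additive, even if its coefficients depend on the bits and the seed.

By induction, the direction (5), the local models and pseudo-gradient in (2), and both buffers in (4) are additive. The same induction covers plain averaging, the Nesterov step of DiLoCo, any other linear filter of past pseudo-gradients, and arbitrary schedules. It also covers global normalization or clipping, when the required scalars are broadcast in finite precision within the bit budget.

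## Appendix B. Proofs

### B.1 Proof of Theorem 1

We follow the momentum argument of Cutkosky and Mehta (2020), as used by Sun et al. (2023) and Yu et al. (2024). The noise is grouped by rounds to handle the varying profile.

#### B.1.1 Descent lemma

Put $a=\eta\gamma$, $\beta=1-1/w$, $g_t=\nabla f(x_{t,0})$ and $e_t=m_{t+1}/\tau-g_t$. Coordinatewise comparison gives
$$\langle g_t,\operatorname{sign}(m_{t+1})\rangle\ge\|g_t\|_1-2\|e_t\|_1.$$
By Assumption 1,
$$f(x_{t+1,0})\le f(x_{t,0})-a\|g_t\|_1+2a\|e_t\|_1+La^2/2.$$
Summing yields

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|_1\le\frac\Delta{aT}+\frac{La}2+\frac2T\sum_{t<T}\mathbb E\|e_t\|_1. \tag{9}$$

The smoothness inequality also gives $\|g_0\|_1\le\sqrt{2L\Delta}$, by taking a sign step of length $\|g_0\|_1/L$ from the origin.

#### B.1.2 Bounding estimation errors

Write $\hat g_t/\tau=g_t+p_t+\varepsilon_t$, where $\varepsilon_t$ is the average of the $n\tau$ oracle errors in round $t$. Local iterates lie within $\ell_\infty$ distance $\gamma\tau R$ of $x_{t,0}$, so $\|p_t\|_1\le L\gamma\tau R$. Unrolling the momentum gives

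$$e_t=-\beta^{t+1}g_0+\sum_{s=1}^t\beta^{t+1-s}(g_{s-1}-g_s)+\frac1w\sum_{s=0}^t\beta^{t-s}(p_s+\varepsilon_s).$$

Split rounds $0,\dots,t$ into consecutive groups of $w$, numbered $\nu=0,1,\dots$ backward from $t$. The earliest group may be shorter.

Suppose group $\nu$ begins in round $s_0$. All its queries lie within distance $wa+\gamma\tau R\le r$ of $x_{s_0,0}$. It contains at most $wn\tau$ oracle errors, each with weight at most $e^{-\nu}/(wn\tau)$. Given the history before round $s_0$, their $j$th coordinates are martingale differences with variance at most $\sigma_j(x_{s_0,0})^2$. Hence the group contributes at most $e^{-\nu}\sigma/\sqrt{wn\tau}$ in expected $\ell_1$ norm. Therefore

$$\mathbb E\|e_t\|_1\le\beta^{t+1}\sqrt{2L\Delta}+La(w-1)+L\gamma\tau R+\frac{2\sigma}{\sqrt{wn\tau}}.$$

Substituting in (9) proves (6). With the stated parameters, $wa+\gamma\tau R=\epsilon/(5L)\le r$, and each term of (6) is at most $\epsilon/5$. ∎

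### B.2 Proof of Lemma 1

Set
$$p_0=\frac1{4K\kappa},\qquad q=\frac{p_0}{2\kappa^3}=\frac1{8K\kappa^4},\qquad A=\kappa^4.$$
Let $M$ be the least integer with $\kappa^M\ge Q$. Then $M\le\kappa$ and $A^M\le(\kappa Q)^4\le Q^5/2$.

For a signed measure on a finite set, $\|\cdot\|_1$ denotes the sum of the absolute masses. Let $\mathsf B_p$ be the law of $K$ independent Bernoulli$(p)$ variables.

#### B.2.1 Moment matching

**Lemma 3.** *There are a finite set $\mathcal P\subset[0,p_0]$ and weights $(\nu_p)_{p\in\mathcal P}$ such that $|\nu_p|\ge e^{-2\kappa}$, $\sum_p|\nu_p|\le1/\kappa$, and*
$$\Big\|\mathsf B_q-\mathsf B_0-\sum_p\nu_p\mathsf B_p\Big\|_1\le e^{-\kappa}.$$

*Proof.* Markov's polynomial inequality (Cheney, 1966) states that a polynomial $P$ of degree at most $\kappa$ satisfies
$$\max_{[0,p_0]}|P'|\le\frac{2\kappa^2}{p_0}\max_{[0,p_0]}|P|.$$
Thus $|P(q)-P(0)|\le\kappa^{-1}\max_{[0,p_0]}|P|$.

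By the separating hyperplane theorem, the functional $P\mapsto P(q)-P(0)$ lies in the convex hull of the compact set of functionals $P\mapsto\pm P(p)/\kappa$, with $p\in[0,p_0]$. Carathéodory's theorem gives at most $\kappa+2$ nodes and weights with $\sum|\nu_p|\le1/\kappa$ such that
$$P(q)-P(0)=\sum_p\nu_pP(p)\qquad\text{whenever }\deg P\le\kappa.$$

Now $\mathsf B_p=(\delta_0+p(\delta_1-\delta_0))^{\otimes K}$ is a polynomial in $p$, and its coefficient of $p^j$ has norm at most $(2K)^j$. For $p\le p_0$, the terms of degree above $\kappa$ have total norm at most
$$\sum_{j>\kappa}(2\kappa)^{-j}\le e^{-\kappa}/4.$$
The remaining terms cancel exactly, so the error is at most $e^{-\kappa}/2$. Deleting the nodes with $|\nu_p|<e^{-2\kappa}$ adds at most $(\kappa+2)e^{-2\kappa}\le e^{-\kappa}/2$. ∎

#### B.2.2 Types and samples

A type of level $\ell\in\{1,\dots,M+1\}$ is a sequence $\omega=(\theta,p_1,\dots,p_{\ell-1})$ with $\theta\in\{\pm1\}$ and $p_1,\dots,p_{\ell-1}\in\mathcal P$. Give it the signed weight
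$$W(\omega)=\frac\theta2\prod_{j=1}^{\ell-1}(-\nu_{p_j}).$$
The absolute weights at level $\ell$ sum to at most $\kappa^{1-\ell}$, with equality at level one. For $j\le\ell$, let $\theta_j$ be the sign of the weight of the level-$j$ prefix of $\omega$.

Given $\omega$, take independent variables $I_j\sim\text{Bernoulli}(p_j)$ for $1\le j<\ell$. Take an independent $I_\ell\sim\text{Bernoulli}(q)$ if $\ell\le M$, and set $I_\ell=0$ if $\ell=M+1$. Define

$$Z=\frac1q\sum_{j=1}^{\ell}\theta_jA^{j-1}I_j,\qquad g(\omega)=\theta_\ell A^{\ell-1}+\sum_{j=1}^{\ell-1}\theta_jA^{j-1}\frac{p_j}q.$$

The last sum has absolute value at most $2\kappa^3A^{\ell-1}/(A-1)\le A^{\ell-1}/2$. Hence $g$ has the sign of $W$, and
$$\tfrac12A^{\ell-1}\le|g|\le\tfrac32A^{\ell-1}.$$
Also $|g|\ge1$, since $|g|=1$ at level one. At levels up to $M$ we have $h=g$. At level $M+1$ we have $|g-h|=A^M\le2|g|$ and $|h|\le A^M/2$.

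Define the prior by
$$\pi(\omega)=\frac{|W(\omega)|}{c_0|g(\omega)|},\qquad c_0=\sum_\omega\frac{|W(\omega)|}{|g(\omega)|}.$$
Then $1\le c_0\le\sum|W|\le2$ and $\pi g=W/c_0$.

*Property 1.* We have $\mathbb E|g|=\sum|W|/c_0\in[1,2]$ and $\mathbb E|g-h|\le2\kappa^{-M}\le2/Q$. The pointwise bounds follow from $A^M\le Q^5/2$ and
$$|Z|\le2A^{M-1}/q=16KA^M\le Q^7.$$

*Property 2.* Minkowski's inequality gives
$$\mathbb E[Z^2\mid\omega]^{1/2}\le\frac{A^{\ell-1}}{\sqrt q}\Big(1+\frac{\sqrt{2\kappa^3}}{A-1}\Big)\le\frac{3|g|}{\sqrt q}\le9\kappa^2\sqrt K\,|g|.$$

*Property 4.* A union bound gives $\mathbb P(Y\ne0\mid\omega)\le KMp_0\le1/4$. Moreover, $\pi(\omega)\ge e^{-2\kappa M}/(4Q^5)\ge e^{-3\kappa^2}$.

#### B.2.3 Bounding the posterior mean

Let $P_\omega$ be the law of $Y$ given $\omega$. Let $P^0_\omega$ be the same law with the last indicator $I_\ell$ set to zero in every sample.

If $\omega$ has level $\ell\le M$, then $P^0_{(\omega,p)}$ is obtained from $P_\omega$ by changing the rate of $I_\ell$ from $q$ to $p$. Markov kernels contract $\|\cdot\|_1$, so Lemma 3 gives
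$$\Big\|P_\omega-P^0_\omega-\sum_p\nu_pP^0_{(\omega,p)}\Big\|_1\le e^{-\kappa}.$$

Multiply the measure inside the norm by $W(\omega)$, and sum over all types of level at most $M$. Since $W(\omega,p)=-\nu_pW(\omega)$, the $P^0$ terms at levels $2,\dots,M$ cancel. At level one they sum to zero, because the two types have opposite weights and the same $P^0$. At level $M+1$ we have $P^0=P$. Consequently,

$$\mathbb E\big|\mathbb E[g\mid Y]\big|=\frac1{c_0}\Big\|\sum_{\omega\in\Omega}W(\omega)P_\omega\Big\|_1\le2e^{-\kappa}\le2Q^{-20}.$$

Since $|\mathbb E[g\mid Y]|\le Q^5$, Property 3 follows. ∎

### B.3 Proof of Lemma 2

All vector norms in this subsection are Euclidean. All random variables take finitely many values, and we discard values of probability zero.

#### B.3.1 One worker

Let $Y$ be one table, and put $\bar{\mathbf g}=\mathbb E[\mathbf g\mid Y]$. The squared entries of $\bar{\mathbf g}$ are independent, lie in $[0,Q^{10}]$, and have mean at most $Q^{-14}/2$. Hoeffding's inequality gives
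$$\mathbb P\big(\|\bar{\mathbf g}\|>Q^{-7}\sqrt D\big)\le\exp\big(-D/(2Q^{48})\big).$$

Given $Y$, the entries of $\mathbf g-\bar{\mathbf g}$ are independent and centered, and each lies in an interval of length $2Q^5$. For any vector $v=v(Y)$, a second application gives
$$\mathbb P\big(|\langle\mathbf g-\bar{\mathbf g},v\rangle|>Q^{-7}\sqrt D\,\|v\|\big)\le2\exp\big(-D/(2Q^{24})\big).$$
Together with the Cauchy–Schwarz inequality, these imply

$$\mathbb P\big(|\langle\mathbf g,v\rangle|>2Q^{-7}\sqrt D\,\|v\|\big)\le3\exp(-Q^{132}/2). \tag{10}$$

In particular, (10) holds for constant vectors.

#### B.3.2 Bounding cancellation

Set $\delta=\exp(-Q^{129})$. We claim that for each worker $i$ there is a deterministic set $\mathcal C_i\subset\mathbb R^D$ with

$$|\mathcal C_i|\le\exp(3Q^{130}),\qquad\mathbb P\big(\operatorname{dist}(\phi_i(Y^{(i)}),\mathcal C_i)>2Q\|X\|\big)\le(2Q+1)\delta. \tag{11}$$

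Fix $i$ and write $Y=Y^{(i)}$. Let $V$ consist of all the types and all the other workers' tables. Give a pair of values $(y,v)$ the cost $c(y,v)=c(v,y)$ equal to the resulting value of $\|X\|$.

Consider the walk that moves from $y$ to a draw of $V$ given $Y=y$, and from $v$ to a draw of $Y$ given $V=v$. If two consecutive moves $y\to v\to y'$ each cost at most $\rho$, the other workers' contributions cancel, and

$$\|\phi_i(y)-\phi_i(y')\|\le2\rho. \tag{12}$$

**Paths of low cost.** For a state $z$ on either side, let $z'$ be its random successor. Define $\rho_0=0$ and
$$\rho_{a+1}(z)=\min\big\{t:\ \mathbb P\big(\max\{c(z,z'),\rho_a(z')\}\le t\big)\ge\delta\big\}.$$
By induction, with probability at least $\delta^a$, each of the first $a$ moves from $z$ costs at most $\rho_a(z)$. We also have

$$\mathbb P\big(\rho_a(Y)>c(Y,V)\big)\le a\delta,\qquad\mathbb P\big(\rho_a(V)>c(Y,V)\big)\le a\delta. \tag{13}$$

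This is clear for $a=0$. For the induction step, suppose $\rho_{a+1}(Y)>c(Y,V)$. Then either $\rho_a(V)>c(Y,V)$, or
$$\max\{c(Y,V),\rho_a(V)\}<\rho_{a+1}(Y).$$
The first event has probability at most $a\delta$. The second has probability at most $\delta$, by the definition of $\rho_{a+1}$. The argument for $V$ is symmetric.

**Mixing.** Given $V$, the law of $Y$ depends only on the types. Given $Y$, the types are independent across coordinates. The successive type vectors of the walk therefore form $D$ independent Markov chains with stationary law $\pi$.

Consider transitions through the all-zero observation. By Bayes' rule and Lemma 1(4), the one-coordinate transition probability from $\omega$ to $\omega'$ is at least
$$P_\omega(0)\,\pi(\omega')P_{\omega'}(0)\ge\pi(\omega')/2.$$
Thus each transition resamples from $\pi$ with probability $1/2$. After $Q-1$ transitions from any starting type, the probability of $\omega'$ is at most
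$$\pi(\omega')+2^{1-Q}\le\pi(\omega')\big(1+2^{1-Q}e^{3\kappa^2}\big).$$

Let $\mu$ be the marginal law of a table. The table reached after $2Q$ moves from any $y$ therefore has density at most
$$\big(1+2^{1-Q}e^{3\kappa^2}\big)^D\le2$$
with respect to $\mu$. Combining this with (12) and the bound on paths of low cost gives, for every $y$,

$$\mu\big\{y':\|\phi_i(y')-\phi_i(y)\|\le2Q\rho_{2Q}(y)\big\}\ge\delta^{2Q}/2. \tag{14}$$

**The codebook.** Draw $\lceil2\delta^{-2Q-1}\rceil\le\exp(3Q^{130})$ tables independently from $\mu$. For each $y$, the probability that all of them miss the set in (14) is at most $e^{-1/\delta}\le\delta$.

Some realization therefore misses this set only for a collection of $y$ of $\mu$-measure at most $\delta$. Let $\mathcal C_i$ be the image of that realization under $\phi_i$. Applying (13) with $a=2Q$ proves (11).

#### B.3.3 Summing over workers

Apply (10) to all vectors $\phi_i(Y^{(i)})-c_i$ and to all constant vectors $c_1+\dots+c_n$, where $c_i\in\mathcal C_i$. There are at most $2\exp(3Q^{131})$ such vectors. The probability that any of these bounds fails, or that any exceptional event in (11) occurs, is at most
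$$6\exp(3Q^{131}-Q^{132}/2)+Q(2Q+1)\delta\le\exp(-Q^{128}).$$

Otherwise, choose $c_i\in\mathcal C_i$ nearest to $\phi_i(Y^{(i)})$. Since $n\le Q$,
$$\sum_i\|\phi_i(Y^{(i)})-c_i\|\le2Q^2\|X\|,\qquad\Big\|\sum_ic_i\Big\|\le(2Q^2+1)\|X\|.$$
It follows that
$$|\langle\mathbf g,X\rangle|\le2Q^{-7}(4Q^2+1)\sqrt D\,\|X\|\le Q^{-4}\sqrt D\,\|X\|.$$
This proves the lemma. ∎

### B.4 Proof of Theorem 2

We first prove a normalized statement for (8), and then rescale.

#### B.4.1 Properties of the objective

Call the types *regular* if, for every $l\le J$,
$$\tfrac12\le\|u_l\|_1\le3,\qquad\|u_l-v_l\|_1\le3/Q.$$
By Lemma 1(1) and Hoeffding's inequality, this holds with probability at least $1-1/Q$. In B.4.1 and B.4.2 we assume regularity.

We have $\nabla\psi(x)=bx/\psi(x)$ and $0\preceq\nabla^2\psi\preceq bI$. Since $bd\le Q^{-6}$, it follows that
$$\|\nabla\psi\|_1\le\sqrt{bd}\le Q^{-3},\qquad\|\nabla z_l\|_1\le4.$$

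Let $\alpha_l(x)=e^{z_l(x)-f(x)}$ be the softmax weights. Each $z_l$ is convex, so $f$ is convex. For every vector $y$,
$$0\le y^\top\nabla^2f\,y\le\sum_l\alpha_l\langle\nabla z_l,y\rangle^2+J\,y^\top\nabla^2\psi\,y\le17\|y\|_\infty^2.$$
The Cauchy–Schwarz inequality for this positive semidefinite form shows that $\nabla f$ is $17$-Lipschitz from $\ell_\infty$ to $\ell_1$.

Since $z_{J+1}=0$, we have $f\ge0$. Also $f(0)\le J\kappa+\log(J+1)\le2J\kappa$. Finally,
$$\nabla f=-\sum_{l\le J}\alpha_lu_l+\Big(\sum_{l\le J}(J+1-l)\alpha_l\Big)\nabla\psi.$$
The blocks are disjoint, so

$$\|\nabla f(x)\|_1\ge\tfrac12\big(1-\alpha_{J+1}(x)\big)-Q^{-2}. \tag{15}$$

#### B.4.2 The oracle

Given the types, a sample consists of the following independent objects:

- for each $l\le J$, a vector $\mathbf Z_l$ supported on block $l$, with independent entries distributed as $Z/D$ given $\omega_j$;
- variables $U_1,\dots,U_J$, uniform on $[0,1)$;
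- a variable $I\sim\text{Bernoulli}(Q^{-2})$.

Round the weights by setting $\hat\alpha_l=\lfloor J\alpha_l(x)+U_l\rfloor/J$. Then
$$\mathbb E\hat\alpha_l=\alpha_l(x),\qquad\hat\alpha_l\in\{0,1/J,\dots,1\},\qquad\hat\alpha_l\le\alpha_l(x)+1/J.$$
Define

$$G(x,\xi)=-\sum_{l\le J}\hat\alpha_l\mathbf Z_l+Q^2I\,E(x),\qquad E(x)=\nabla f(x)+\sum_{l\le J}\alpha_l(x)v_l. \tag{16}$$

Since $\mathbb E\mathbf Z_l=v_l$, the oracle is unbiased. Moreover, $\|E(x)\|_1\le3/Q+Q^{-2}$, so
$$\|G\|_2\le\|G\|_1\le2Q^7+4Q\le Q^8.$$

To check Assumption 2, suppose $\|y-x\|_\infty\le1$. Each $z_l$ changes by at most $4$, so $\alpha_l(y)\le e^8\alpha_l(x)$. Also $\psi(y)\ge\max\{1,\psi(x)/2\}$, which gives $|\partial_j\psi(y)|\le2|\partial_j\psi(x)|+b$.

For a coordinate $j$ in block $l$, Minkowski's inequality and Lemma 1(2) now bound $(\mathbb EG_j(y,\xi)^2)^{1/2}$ by

$$
\begin{aligned}
\sigma_j(x):={}&9\kappa^2\sqrt K\,\big(e^8\alpha_l(x)+1/J\big)|u_{l,j}|+Qe^8\alpha_l(x)|u_{l,j}-v_{l,j}|\\
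&+QJ\big(2|\partial_j\psi(x)|+b\big).
\end{aligned}
$$

Summing over all coordinates gives
$$\sum_j\sigma_j(x)\le27(e^8+1)\kappa^2\sqrt K+3e^8+3/Q\le C_0\kappa^2\sqrt K$$
for a universal $C_0$. Thus Assumption 2 holds with radius $1$.

#### B.4.3 Bounding progress

Fix an additive method with $N\le JK$ and $B\le d^{2/3}\le Q^{121}$. Draw the types at random. The method makes at most $Q$ queries and has at most $5Q$ iterates.

Call steps $(l-1)K+1,\dots,lK$ *window $l$*. Define a *truncated run*, with the same seed and samples, in which the oracle returns
$$-\sum_{l'\le l}\hat\alpha_{l'}\mathbf Z_{l'}$$
throughout window $l$. Its *transcript* consists of all rounded weights and all coordinator bits. There are at most $(J+1)^{JQ}2^B$ possible transcripts.

Fix $l$. Condition on the seed and on the types and sample vectors of all other blocks. This leaves the law of block $l$ unchanged. Let $Y^{(i)}$ be the table formed by worker $i$'s samples for block $l$ in window $l$, drawing unused samples if necessary.

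For each fixed value of the transcript, worker $i$'s history up to time $lK$ is a fixed function of $Y^{(i)}$. Hence the block-$l$ part of each iterate formed by that time has the form $\sum_i\phi_i(Y^{(i)})$.

We apply Lemma 2 to these fixed functions for every possible transcript, without conditioning on which transcript occurs. The number of combinations of block, iterate and transcript is at most
$$5JQ\,(J+1)^{JQ}2^B\le\exp(Q^{122}).$$
By a union bound, with probability at least $1-1/Q$, the truncated run satisfies

$$|\langle u_l,x\rangle|\le Q^{-4}\frac{\|x\|_2}{\sqrt D}\le\frac{\psi(x)}4\qquad\text{for all }l\le J\text{ and all iterates }x\text{ formed by time }lK. \tag{17}$$

Assume (17), and let $x$ be formed by time $lK$. The bound also applies to every later block. Thus for $l<l'\le J+1$ we have $z_l(x)-z_{l'}(x)\ge\psi(x)/2\ge\kappa/2$, and

$$\alpha_{l'}(x)\le Q^{-10}. \tag{18}$$

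With probability at least $1-1/Q-Q^{-7}$, every sample has $I=0$ and all its uniform variables are below $1-Q^{-9}$. On this event, (18) forces $\hat\alpha_{l'}=0$ for all $l'>l$ at every query in window $l$. The true oracle (16) then gives the truncated answer. By induction on the step, the two runs coincide.

Taking $l=J$ in (18) and using (15), we conclude that with probability at least $1-4/Q\ge0.9$, the types are regular and every iterate of the true run has $\|\nabla f(x)\|_1\ge1/4$. By averaging, some fixed regular assignment of types has this property with conditional probability at least $0.9$.

#### B.4.4 Rescaling

Put $\varrho=136\epsilon/L$, and define

$$\tilde f(x)=8\epsilon\varrho\,f(x/\varrho),\qquad\tilde G(x,\xi)=8\epsilon\,G(x/\varrho,\xi). \tag{19}$$

This change of units preserves additivity. The new instance has:

- smoothness constant $L$ and initial gap at most $2176\epsilon^2J\kappa/L$;
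- noise level at most $8C_0\epsilon\kappa^2\sqrt K$, at radius $\varrho\ge\epsilon/L$;
- stochastic gradients bounded by $8\epsilon Q^8$.

The lower bound on the gradient norm becomes $2\epsilon$. For a small enough universal $c_1\le1$, choose
$$J=\Big\lfloor\frac{c_1L\Delta}{\epsilon^2\kappa}\Big\rfloor,\qquad K=\Big\lfloor\frac{c_1\sigma^2}{\epsilon^2\kappa^4}\Big\rfloor.$$
Then Assumptions 1–3 hold. For large enough $C$, the hypotheses give $J,K\ge1$ and $nJK\le Q$. For small enough $c$, (7) gives $N\le JK$. The dimension $d=JD$ lies in the stated range. ∎

### B.5 Proof of Theorem 3

Use one block, with vectors $u,v$ and samples $\mathbf Z,I$ as above. Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(t)=\min\{1,\max\{0,1+t\}\}$. Set

$$f(x)=\chi(1-\langle u,x\rangle),\qquad\xi=u-\mathbf Z-Q^2I(u-v),\qquad G(x,\xi)=\nabla f(x)+\xi.$$

For regular types, $f$ has smoothness constant at most $\|u\|_1^2\le9$ and initial gap $3/2$. It is minimized at $4\operatorname{sign}(u)$.

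The noise has mean zero, and its law does not depend on $x$. Its $j$th coordinate has standard deviation at most
$$9\kappa^2\sqrt K\,|u_j|+Q|u_j-v_j|.$$
These bounds sum to at most $30\kappa^2\sqrt K$. Also $\|G\|_2\le Q^8$.

Let $N\le K$, and consider the run in which every answer is $-\mathbf Z$. Apply Lemma 2 with a union bound over the iterates and the coordinator's bit strings. With probability at least $1-1/Q$, every iterate of this run satisfies
$$|\langle u,x\rangle|\le Q^{-4}\|x\|_2/\sqrt D.$$
With probability at least $1-1/Q$, every sample has $I=0$.

On these events, an iterate with $\|x\|_2\le Q^4\sqrt D$ has $\langle u,x\rangle\le1$. At such a point, $\nabla f(x)=-u$ and the true oracle also returns $-\mathbf Z$. If the true iterates stay in this ball, induction shows that the two runs coincide. Including the regularity event, with probability at least $1-3/Q$ all iterates have gradient norm $\|u\|_1\ge1/2$.

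Fix a regular assignment by averaging, rescale by (19), and take $K=\lfloor c_1\sigma^2/(\epsilon^2\kappa^4)\rfloor$. Then $1\le K\le Q/n$. The initial gap is $1632\epsilon^2/L\le\Delta$, and there is a minimizer of $\ell_\infty$ norm $544\epsilon/L$. The rescaled ball contains every $x$ with $\|x\|_2/\sqrt d\le Q^4\epsilon/L$. ∎

### B.6 Proof of Corollary 1

Realize the binary operator as $\operatorname{sign}(y_j-U_j)$, where the $U_j$ are fresh uniform variables on $[-1,1]$ taken from the shared seed. In coordinate $j$, it differs from the default value $\operatorname{sign}(-U_j)$ with probability $|y_j|/2$. The ternary operator, also generated from the seed, differs from the default value $0$ with probability $|y_j|$.

In both cases the default depends only on the seed. Since $\|y\|_1\le\sqrt d$ and there are at most $Q$ rounds, the expected total number of deviations is at most $Q\sqrt d$. By Markov's inequality, on any instance there are at most $10Q\sqrt d$ deviations with probability at least $0.9$.

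Define a second method as follows. After each round, the coordinator computes the operator and broadcasts the positions and values of its first $\lceil10Q\sqrt d\rceil$ deviations, padding the message if necessary. The global step uses the default vector with these corrections. That vector depends only on the bits and the seed, so the method is additive by Appendix A. It uses
$$B=O(Q^2\sqrt d\log d)\le d^{2/3}$$
bits, because $d\ge Q^{180}$.

Apply Theorem 2 to the second method. On the resulting instance, the two methods coincide with probability at least $0.9$. Hence, with probability at least $0.8$, every iterate of the original method has $\ell_1$ gradient norm at least $2\epsilon$. ∎
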